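\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amsmath, amssymb, amsthm}
\title{Observation of a vibrating string at two time instants: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rks}{Remarks}

\begin{document}

\begin{abstract}
A theorem of A. Vest gives the size of the set of pairs of instants at which the positions of a string with fixed ends and no potential control its initial data, for a prescribed loss of derivatives. We give a short, self-contained proof of the whole theorem, including the Diophantine facts on which it rests. In the critical case, the Hausdorff dimension follows from a comparison of areas, because every real number becomes badly approximable after adding a suitable number with sparse binary digits.
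\end{abstract}

\maketitle

\section{Introduction}
We consider the wave equation for a string with fixed ends:
\begin{equation}\label{string}
\begin{cases}
y''-y_{xx}=0 & \text{in } \R\times(0,\pi),\\
y=0 & \text{in } \R\times\{0,\pi\},\\
y(0)=y_0,\quad y'(0)=y_1 & \text{in } (0,\pi).
\end{cases}
\end{equation}

An observability inequality bounds the initial data by a partial measurement of the solution. Such inequalities are a basic tool of control theory (see D. L. Russell \cite{Russell}, J.-L. Lions \cite{Lions}). The measurement studied here consists of the positions of the string at two instants. A. Szij\'art\'o and J. Heged\H us \cite{SH} treated this problem for a string with a potential, at certain instants differing by a rational multiple of $\pi$. A. Vest \cite{Vest} then studied, for \eqref{string}, the inequality
\begin{equation}\label{obs}
\|y_0\|_s+\|y_1\|_{s-1}\le C\big(\|y(t_0)\|_r+\|y(t_1)\|_r\big),
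\end{equation}
where $s\le r$ and the Sobolev norms are those of section \ref{setting}.

\begin{deff}[\cite{Vest}]
Given $s\le r$, we call $(t_0,t_1)\in\R^2$ a \emph{strategic pair} if \eqref{obs} holds with a constant $C$ independent of the initial data.
\end{deff}

The main theorem of \cite{Vest} (Theorem 3.3 in the arXiv version) says the following:
\begin{quote}
\emph{The set of strategic pairs is empty when $r-s<1$, is a null set of Hausdorff dimension $2$ when $r-s=1$, and has full measure when $r-s>1$.}
\end{quote}

Vest reduces \eqref{obs} to a Diophantine condition by inverting a family of $2\times2$ matrices and estimating the norms of the inverses. He concludes by quoting theorems of Dirichlet, Khinchin and Jarn\'ik, together with the behaviour of dimension under products and bi-Lipschitz maps. Most of the difficulty lies in the theorem of V. Jarn\'ik \cite{Jarnik} that the badly approximable numbers have dimension $1$. It was first proved with continued fractions, and later by W. M. Schmidt \cite{Schmidt} with a game. The simplest earlier proof that we know is a direct Cantor construction (see S. Kristensen, R. Thorn and S. Velani \cite{KTV}, and V. Beresnevich, F. Ram\'irez and S. Velani \cite[\S7]{BRV}). It builds a tree of intervals avoiding the rationals, counts the surviving children of each interval, puts a measure on the limit set, and estimates that measure on arbitrary intervals in order to apply the mass distribution principle.

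Our idea is to correct one arbitrary number, instead of constructing a large set. A recursion with two options at each step makes any real number badly approximable, and the total correction lies in a fixed, very thin set. Hence the translates of the set of strategic pairs by a thin set fill the plane, and its dimension follows by comparing areas. This removes the tree, the counting of its branches, the auxiliary measure and the passage from dimension in $\R$ to dimension in $\R^2$. We quote no Diophantine theorem and no theorem of dimension theory. From measure theory we need only the basic properties of Lebesgue measure and Fubini's theorem.

The separate ingredients have precedents. Avoiding well separated fractions one scale at a time is the mechanism of \cite{Schmidt} and \cite{KTV}. The badly approximable numbers are known, through games, to meet every nonempty closed uniformly perfect set (R. Broderick, L. Fishman, D. Kleinbock, A. Reich and B. Weiss \cite{BFKRW}; see also \cite[\S1.2]{BHNS}). This contains the qualitative form of our Lemma \ref{correction}. Bounding the dimension of a set from below through an additive complement is also a known device, used for instance by R. Dougherty, J. Lutz, R. D. Mauldin and J. Teutsch \cite[\S2.2]{DLMT}. Our contribution is to combine these ideas, in elementary form, into a proof of the dimension statement. We have not found this combination in the literature.

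The paper is organized as follows. In section \ref{setting}, we fix the notation and expand the solution about the first observation instant, which makes the matrix computation unnecessary. In section \ref{classical}, we derive the Diophantine condition (Proposition \ref{criterion}) and prove Vest's theorem (Theorem \ref{main}).

\section{Setting and notation}\label{setting}
For $s\in\R$, let $D^s$ be the space of formal series $f=\sum_{k\ge1}c_k\sin kx$ with
\begin{equation*}
\|f\|_s^2:=\sum_{k=1}^\infty k^{2s}|c_k|^2<\infty .
\end{equation*}
We fix real numbers $s\le r$ and put $\alpha:=r-s\ge0$. As in \cite{Vest}, the data in \eqref{obs} range over $D^r\times D^{r-1}$.

The $k$-th coefficient $z(t)$ of a solution of \eqref{string} satisfies $z''+k^2z=0$. Thus, for any $t_0\in\R$, we can write
\begin{equation}\label{solution}
y(t,x)=\sum_{k=1}^\infty\big(u_k\cos k(t-t_0)+v_k\sin k(t-t_0)\big)\sin kx .
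\end{equation}
Since $|z|^2+k^{-2}|z'|^2$ is constant in time, we have
\begin{equation}\label{energy}
\|y_0\|_s^2+\|y_1\|_{s-1}^2=\sum_{k=1}^\infty k^{2s}\big(|u_k|^2+|v_k|^2\big).
\end{equation}

For $\xi\in\R$ we write $\|\xi\|:=\dist(\xi,\Z)$, and we set
\begin{equation*}
E_\alpha:=\Big\{\xi\in\R:\ \inf_{k\ge1}k^\alpha\|k\xi\|>0\Big\}.
\end{equation*}
This is a Borel set of period $1$. The elements of $E_1$ are the \emph{badly approximable} numbers.

The Hausdorff dimension of a set $S\subset\R^2$ is the infimum of the $\sigma>0$ for which $S$ can be covered by countably many squares parallel to the axes, of sides $d_i\in(0,1]$, with $\sum d_i^\sigma$ arbitrarily small.\footnote{Covers by arbitrary sets give the same value, since a set of diameter $d$ lies in such a square of side $d$.} It is at most $2$.

\section{Observability of the classical string}\label{classical}
We begin with Vest's criterion.

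\begin{prop}\label{criterion}
The strategic pairs are exactly those for which $(t_1-t_0)/\pi\in E_\alpha$.
\end{prop}

\begin{proof}
Put $\tau:=t_1-t_0$. Since $2\|\xi\|\le|\sin\pi\xi|\le\pi\|\xi\|$, the condition $\tau/\pi\in E_\alpha$ means that, for some $c>0$,
\begin{equation}\label{sine}
|\sin k\tau|\ge ck^{s-r},\qquad k=1,2,\ldots
\end{equation}
If \eqref{obs} holds, we apply it to $y=\sin k(t-t_0)\sin kx$. By \eqref{energy} we get $k^s\le Ck^r|\sin k\tau|$, which is \eqref{sine}.

Conversely, by \eqref{solution}, the coefficients of $y(t_0)$ are $u_k$ and those of $y(t_1)$ are $w_k:=u_k\cos k\tau+v_k\sin k\tau$. If \eqref{sine} holds, then
\begin{equation*}
k^s|u_k|\le k^r|u_k|,\qquad k^s|v_k|\le c^{-1}k^r\big(|u_k|+|w_k|\big).
\end{equation*}
Squaring, summing over $k$ and using \eqref{energy}, we obtain \eqref{obs}.
\end{proof}

\begin{thm}[A. Vest \cite{Vest}]\label{main}
Let $s\le r$, and let $S\subset\R^2$ be the set of strategic pairs for \eqref{string}.
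\begin{itemize}
\item[(a)] For $r-s<1$, the set $S$ is empty.
\item[(b)] For $r-s=1$, the set $S$ has Lebesgue measure $0$ and Hausdorff dimension $2$.
\item[(c)] For $r-s>1$, the set $\R^2\setminus S$ has Lebesgue measure $0$.
\end{itemize}
\end{thm}

The proof uses two lemmas. The first one is classical.\footnote{The arguments for (a) and (c) are the usual ones. That for (b) is the familiar porosity argument, with a finite number of translations in place of Lebesgue's density theorem. See \cite{KW} for other uses of porosity in this subject.}

\begin{lem}\label{measure}${}$
\begin{itemize}
\item[(a)] For $0\le\alpha<1$, the set $E_\alpha$ is empty.
\item[(b)] The set $E_1$ is null.
\item[(c)] For $\alpha>1$, the complement of $E_\alpha$ is null.
\end{itemize}
\end{lem}

\begin{proof}
All measures are taken on the circle $\R/\Z$. Let $Q$ be a positive integer. Modulo $1$, two of the $Q+1$ numbers $0,\xi,\ldots,Q\xi$ lie in the same interval $[i/Q,(i+1)/Q)$. This gives Dirichlet's inequality
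\begin{equation}\label{dirichlet}
\|k\xi\|<1/Q\quad\text{for some } k\in\{1,\ldots,Q\}.
\end{equation}

(a) For this $k$ we have $k^\alpha\|k\xi\|<Q^{\alpha-1}$, which tends to $0$ as $Q\to\infty$.

(b) It suffices to show that, for each positive integer $M$, the closed set
\begin{equation*}
F:=\{\xi:\ \|k\xi\|\ge 1/(Mk)\text{ for all }k\ge1\}
\end{equation*}
is null. Put $h:=1/(MQ^2)$. If $\xi\in F$, the integer $k$ in \eqref{dirichlet} satisfies $1/k<M/Q$, so that $|\xi-p/k|<1/(kQ)<M^2h$ for some $p\in\Z$. Hence there is an integer $j$ with $|j|\le M^2$ and $|\xi+jh-p/k|<h$. Then $\|k(\xi+jh)\|<kh\le1/(Mk)$, so $\xi+jh\notin F$. This shows that $F$ is covered by the $2M^2+1$ translates $G_Q-jh$, $|j|\le M^2$, of the set
\begin{equation*}
G_Q:=\{\eta:\ 0<\dist(\eta,F)\le M/Q^2\}.
\end{equation*}
As $Q\to\infty$, the sets $G_Q$ decrease to the empty set, so their measures tend to $0$. Thus $F$ is null.

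(c) For every $c>0$, the complement of $E_\alpha$ lies in $\bigcup_{k\ge1}\{\xi:\|k\xi\|<ck^{-\alpha}\}$, a set of measure at most $2c\sum_k k^{-\alpha}$. The series converges, and we let $c\to0$.
\end{proof}

The second lemma is the correction step. For an integer $m\ge2$, we set
\begin{equation*}
h_n:=2^{-mn}\quad(n\ge0),\qquad
K_m:=\Big\{\sum_{n=1}^\infty\varepsilon_nh_n:\ \varepsilon_n\in\{0,1\}\Big\}.
\end{equation*}
Note that
\begin{equation}\label{tail}
h_{n+1}+h_{n+2}+\cdots\le h_n/3 .
\end{equation}

\begin{lem}\label{correction}
For every $m\ge2$ and every $\xi\in\R$, the set $\xi+K_m$ meets $E_1$.
\end{lem}

\begin{proof}
For $n\ge1$, let $R_n$ be the set of fractions $p/k$ with $p\in\Z$, $k\ge1$ and $2k^2h_n\le1$. Distinct points $p/k$ and $p'/k'$ of $R_n$ are at least $1/(kk')\ge2h_n$ apart. Starting from $\xi_0:=\xi$, we define
\begin{equation*}
\xi_n:=
\begin{cases}
\xi_{n-1} & \text{if } \dist(\xi_{n-1},R_n)\ge h_n/2,\\
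\xi_{n-1}+h_n & \text{otherwise.}
\end{cases}
\end{equation*}
In the second case, $\xi_n\in(\rho+h_n/2,\,\rho+3h_n/2)$ for some $\rho\in R_n$, and $R_n$ does not meet $(\rho,\rho+2h_n)$. So $\dist(\xi_n,R_n)\ge h_n/2$ in both cases. The limit $\xi^*$ of the $\xi_n$ belongs to $\xi+K_m$, and \eqref{tail} gives
\begin{equation*}
\dist(\xi^*,R_n)\ge h_n/2-h_n/3=h_n/6,\qquad n=1,2,\ldots
\end{equation*}
Given $k\ge1$, choose $n\ge1$ with $h_n\le1/(2k^2)<h_{n-1}$. All the fractions $p/k$ lie in $R_n$, whence
\begin{equation*}
\|k\xi^*\|\ge\frac{kh_n}{6}=\frac{2^{-m}kh_{n-1}}{6}>\frac{2^{-m}}{12k}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{criterion}, the section of $S$ above $t_0$ is $t_0+\pi E_\alpha$. Lemma \ref{measure} and Fubini's theorem therefore give every assertion except the one on the dimension.

Let $r-s=1$ and fix $m\ge2$. By Lemma \ref{correction}, every pair $(t_0,t_1)$ becomes strategic when a suitable element of $\pi K_m$ is added to $t_1$. In other words,
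\begin{equation}\label{fill}
S+L=\R^2,\qquad\text{where } L:=\{0\}\times(-\pi K_m).
\end{equation}

Let $U$ be a square parallel to the axes, of side $d\in(0,1]$. Choose $n\ge1$ with $h_n<d\le h_{n-1}$, so that $2^n\le2d^{-1/m}$. Fixing $\varepsilon_1,\ldots,\varepsilon_n$ and using \eqref{tail}, we cover $\pi K_m$ by $2^n$ intervals of length $\pi h_n/3<2d$. Thus $U+L$ is covered by $2^n$ rectangles of size $d\times3d$, whose total area is at most $6d^{2-1/m}$.

If countably many such squares, of sides $d_i$, cover $S$, then by \eqref{fill} the corresponding rectangles cover the plane. Hence
\begin{equation*}
\sum_i d_i^{\,2-1/m}=\infty .
\end{equation*}
The dimension of $S$ is therefore at least $2-1/m$. Since $m$ is arbitrary, it equals $2$.
\end{proof}

\begin{rks}${}$
\begin{itemize}
\item
The two halves of Theorem \ref{main}(b) both come from translations. Boundedly many arbitrarily small shifts suffice to move each point of $F$ out of $F$, so the measure vanishes. A thin set of shifts suffices to move each real number into $E_1$, so the dimension is full.
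\item
Vest's result on the loaded string $y''-y_{xx}+qy=0$, $q>0$, can be recovered from the same expansion. We replace $k$ by $\omega_k:=\sqrt{k^2+q}$ in the time factors of \eqref{solution}. Since $k\le\omega_k\le k\sqrt{1+q}$, the two sides of \eqref{energy} remain comparable, and the proof of Proposition \ref{criterion} gives the criterion $\inf_k k^{r-s}|\sin\omega_k\tau|>0$. Now let $r-s=1$ and assume \eqref{sine}. As in \cite{Vest}, the bound $0\le\omega_k-k\le q/(2k)$ yields
\begin{equation*}
k|\sin\omega_k\tau|\ge c-q|\tau|/2 .
\end{equation*}
So the pair remains strategic for the loaded string whenever $q<2c/|\tau|$.
\end{itemize}
\end{rks}

\end{document}
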